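\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Lor}{\mathcal{L}or}
\newcommand{\dB}{\mathrm{d}_{\mathbb B}}
\newcommand{\dL}{\mathrm{d}_{\infty}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Minimax Rates for Principal Component Analysis of Zero-Inflated Probability Measures via Lorenz Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
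\maketitle

\begin{abstract}
Aletti and Bongiorno defined modes of variation for random zero-inflated probability measures by embedding their Lorenz curves (LCs) in a Hilbert space. For $n$ measures observed through $N$ draws each, they proved consistency under fourth moments and an unverified hypothesis on the estimated curves. This paper removes that hypothesis and determines the optimal accuracy. An explicit estimator is consistent, a.s.\ and in $L^2(\mathbb P)$, under second moments whenever $N\to\infty$, while for bounded $N$ the modes are not identified. If the embedded curves are $s$-H\"older, $s>0$, and $\Lambda=\min\{N,\sqrt{N\ln n}\}$, then the minimax sup-norm error is of exact order $n^{-1/2}+\Lambda^{-s}$ in the embedded space and $n^{-1/2}+\Lambda^{-\min\{2s,s+2\}}$ in the space of LCs. The two spaces therefore have different rates. The Lorenz modes can be estimated at rate $n^{-1/2}$ if and only if $N\gtrsim n^{1/\min\{2s,s+2\}}/\ln n$.
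\end{abstract}

\paragraph{keywords.} Lorenz curves, modes of variation, double stochasticity, minimax rates, bias correction

\section{Introduction}

Consider a probability measure on $[0,+\infty)$ of the form
\[
\Gamma=\pi\delta_0+(1-\pi)\lambda,\qquad \pi\in(0,1),
\]
with $\lambda$ absolutely continuous. Suppose that $n$ such measures are drawn independently from a population, and that only $N$ observations are available from each. The problem is to recover the main directions in which the measures vary, in spite of this double stochasticity.

A common strategy maps the measures to a Hilbert space, carries out Functional Principal Component Analysis there, and maps the modes of variation back. Petersen and M\"uller \cite{PM} do this for $C^1$ densities on a known interval. Their bound contains the error $N^{-1/3}$ of a single density estimate, so it gives the rate $n^{-1/2}$ for $N\gtrsim n^{3/2}$. Bongiorno and Goia \cite{BG} use the Lorenz curve (LC) of positive data. Aletti and Bongiorno \cite{AB} handle the mass at zero through a perspective image $\ell$ of the LC and the embedding $\psi(L)=(\ln\ell(0),\ln(-\ell''))$. Their main statistical result \cite[Proposition~7]{AB} is the a.s.\ and $L^2(\mathbb P)$ consistency of the estimated modes. It requires fourth moments and gives no rate. It also postulates, in their Assumption (A-3), estimators of the individual curves that are consistent on average in the embedded space. No estimator is shown there to have this property.

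The present paper strengthens that result in two steps. Theorem~\ref{thm:cons} reaches the same conclusion for an explicit estimator, under second moments and with no condition on how fast the sample sizes diverge. Theorem~\ref{thm:main}, the main result, gives matching upper and lower bounds on the risk, without logarithmic gaps, for all $n$, $N$ and every smoothness $s>0$ of $\psi(L)$. With $\Lambda=\min\{N,\sqrt{N\ln n}\}$, the rates are
\[
n^{-1/2}+\Lambda^{-s}\quad\text{for the embedded modes},\qquad
n^{-1/2}+\Lambda^{-\min\{2s,s+2\}}\quad\text{for the Lorenz modes}.
\]
For $s=1$, for instance, order $\sqrt n/\ln n$ observations per measure are necessary and sufficient to estimate the Lorenz modes at rate $n^{-1/2}$.

The scale $\Lambda$ is known from binomial mixtures \cite{TKV,VKVK,LK}, and the lower bound below uses the moment matching idea of that literature. Peng et al.\ \cite{PSWG} relate such mixtures to sparsely sampled Wasserstein barycenters. Minimax rates with three sampling regimes for barycenters and quantile covariance kernels are the subject of \cite{W}; see also \cite{BGKL,GBC}. Barycenters and quantile covariances are moments of the quantile function. In contrast, $\psi(L)$ contains the logarithm of a density with unknown support, read in a coordinate that depends on the measure, and the modes then pass through the nonlinear map $\psi^{-1}$. This last step produces the exponent $\min\{2s,s+2\}$. The upper bound relies on Taylor expansions estimated by sample splitting \cite{RLTV,KL}, here of order proportional to $N$, and on the twicing of kernels \cite{NHR}.

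Section~\ref{sec:pre} recalls the embedding, and Section~\ref{sec:psi} gives the three properties of it that are needed. Section~\ref{sec:modes} states the statistical results and defines the estimators. Appendix~\ref{app:tools} contains two analytic tools and Appendix~\ref{app:proofs} the proofs.

\section{Preliminaries on LCs}\label{sec:pre}

A variable $X\ge0$ with quantile function $Q$ and finite positive mean has LC $L(p)=\int_0^pQ/\E X$, which does not depend on the scale of $X$. Let $\pi=\mathbb P(X=0)$. The perspective $\varphi(p,z)=(z,p-z)/(z-p+1)$ sends the graph of $L$ over $[\pi,1]$ to the graph of a function $\ell\ge0$ on $[0,1]$. Writing $w=1/(1+\ell)$, the point of the LC that corresponds to $x\in[0,1]$ is
\begin{equation}\label{eq:param}
p(x)=1-(1-x)w(x),\qquad L(p(x))=xw(x).
\end{equation}
This applies to empirical LCs as well.

Let $\BB=\R\times C([0,1])$, with norm $|b|+\|g\|_\infty$, and $\HH=\R\times L^2_{[0,1]}$. Their elements are also regarded as functions on $\TT=\{*\}\sqcup[0,1]$, where the isolated point has unit mass. The symbol $\|\cdot\|_\infty$ always denotes a supremum, also for kernels on $\TT^2$.

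\begin{definition}
For $(b,g)\in\BB$, let $\psi^{-1}(b,g)$ be the curve that vanishes on $[0,p(0)]$ and satisfies \eqref{eq:param} with
\begin{equation}\label{eq:green}
\ell(x)=e^b(1-x)+\int_0^1G(x,u)e^{g(u)}\,du,\qquad G(x,u)=(1-x)u-(u-x)_+ .
\end{equation}
Set $\Lor=\psi^{-1}(\BB)$.
\end{definition}

By \cite[Proposition~4]{AB}, this curve is a LC, and $\psi(L)=(\ln\ell(0),\ln(-\ell''))$ is a bijection from $\Lor$ onto $\BB$. In particular $b=\logit\pi=\ln(\pi/(1-\pi))$.

For $s>0$, the norm $\|g\|_{C^s}$ is the sum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and of the H\"older seminorm of order $s-\lceil s\rceil+1$ of the last one. The $L^q(\mathbb P)$ norm is written $\|\cdot\|_q$.

\section{About the Embedding $\psi$}\label{sec:psi}

The first result of this section compares distances before and after the perspective. The second underlies the optimal estimator, and the third the lower bound.

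\subsection{Stability of the perspective}

Call a LC $\kappa$-regular if its slopes on $(\pi,1)$ lie in $[\kappa,1/\kappa]$.

\begin{proposition}\label{pro:stab}
Any two $\kappa$-regular LCs satisfy
\[
\kappa\|L_1-L_2\|_\infty\le\|\ell_1-\ell_2\|_\infty\le\kappa^{-3}\|L_1-L_2\|_\infty .
\]
For $\xi\in\BB$, the curve $\psi^{-1}(\xi)$ is $\kappa$-regular with $\kappa=e^{-\|\xi\|_\BB}/3$.
\end{proposition}

By \eqref{eq:green}, $\psi^{-1}$ is therefore Lipschitz on bounded sets. The map $\psi$ itself is not continuous for the sup norm: $\psi^{-1}(0,\cos(l\,\cdot))$ converges uniformly in $\Lor$ as $l\to\infty$, because $e^{\cos(l\,\cdot)}$ converges weakly to a constant. This leaves room for different rates in the two spaces.

\subsection{The embedding in terms of expectations}

For $y>0$ set
\[
Z_y(X)=\Big(\ind\{X>y\},\ \frac Xy\ind\{X\le y\},\ \frac Xy\Big),\qquad\theta(y)=\E Z_y(X),
\]
and for $z=(z_1,z_2,z_3)$ define
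\[
\mathsf x(z)=\frac{z_2}{z_2+z_1z_3},\qquad
\mathsf w(z)=\frac{z_3(z_1+z_2)}{(z_2+z_1z_3)^2},\qquad
\mathsf a(z)=3\ln\frac{z_2+z_1z_3}{z_1+z_2}-\ln z_3 .
\]

\begin{proposition}\label{pro:repr}
Let $X\sim\Gamma$ have LC $\psi^{-1}(b,g)$. Let $f$ be the density, of total mass $1-\pi$, of $\ln X$ on $\{X>0\}$, and let $\rho=\ln f$. The map $y\mapsto x=\mathsf x(\theta(y))$ is a bijection from the support of $\lambda$ onto $[0,1]$, under which
\begin{equation}\label{eq:repr}
dx=\mathsf w(\theta(y))\,\Gamma(dy),\qquad g(x)=\mathsf a(\theta(y))-\rho(\ln y).
\end{equation}
Suppose that $|b|\le R$ and $\|g\|_{C^s}\le R$, and put $\kappa=e^{-2R}/3$. Then, on the support of $\lambda$,
\[
\theta(y)\in\Theta:=\{z\in[0,1]^2\times[\kappa,1/\kappa]:z_1+z_2\ge\kappa\}.
\]
Moreover, for some $c_0=c_0(s,R)>0$, one has $f\ge c_0$ and $\|f\|_{C^s}\le1/c_0$ on the interval supporting $f$.
\end{proposition}

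\subsection{The effect of the zero mass}

\begin{proposition}\label{pro:shift}
Suppose that the LC of $\frac12\delta_0+\frac12\lambda$ is $\psi^{-1}(0,g)$, and let $t\in(0,2)$. Then the LC of $(1-\frac t2)\delta_0+\frac t2\lambda$ has embedding
\[
\Big(\ln\frac{2-t}t,\ \ x\mapsto g(\tau_t(x))+\ln t-3\ln(1-x+tx)\Big),\qquad\tau_t(x)=\frac{tx}{1-x+tx}.
\]
\end{proposition}

Since $\logit\tau_t(x)=\logit x+\ln t$, a change of the zero mass translates $g$ on the logit scale. In the data, that change affects only a binomial count.

\section{Modes of Variation and Asymptotics}\label{sec:modes}

Let $\Gamma_1,\Gamma_2,\dots$ be i.i.d.\ random measures with LCs $L_i\in\Lor$ and arbitrary unknown scales. Let $\xi_i=\psi(L_i)$ be distributed as $\xi=(b,g)$. Given the measures, independent samples of deterministic sizes $N_i=N_i(n)$ are drawn from $\Gamma_1,\dots,\Gamma_n$. Samples for different $n$ may be coupled in any way.

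Denote by $\mu$ and $\Sigma$ the mean and covariance of $\xi$, and by $\alpha_1\ge\alpha_2\ge\cdots$ and $\nu_1,\nu_2,\dots$ the eigenelements of $\Sigma$ in $\HH$. Fix $j\ge1$ and $k\ge0$, and let $\delta_j=\min\{\alpha_{j-1}-\alpha_j,\alpha_j-\alpha_{j+1}\}$, with $\alpha_0=\infty$. Consistency uses the first of the following assumptions, and rates use the second.
\begin{itemize}
\item[\textbf{(H-1)}] $\E\|\xi\|_\BB^2<\infty$ and $\delta_j>0$.
\item[\textbf{(H-2)}] $|b|\le R$ and $\|g\|_{C^s}\le R$ a.s., and $\delta_j\ge\delta$.
\end{itemize}
For given $s,R,\delta>0$, let $\mathcal P$ be the set of laws of $\Gamma_1$ that satisfy (H-2). Put
\[
\sigma=\min\{s,1\},\qquad\gamma=\min\{2s,s+2\}.
\]
Under (H-2), the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $s,R,\delta,j,k$.

\subsection{Covariance Structure and Perturbation of the Modes}

The embedded modes and the Lorenz modes are the pairs
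\[
m^\pm=\mu\pm k\sqrt{\alpha_j}\,\nu_j,\qquad M^\pm=\psi^{-1}(m^\pm).
\]
The sign of $\nu_j$ is arbitrary, so pairs are treated as unordered. Let $\dB(\wh m,m)$ be $\max_\pm\|\wh m^\pm-m^\pm\|_\BB$, minimized over the two labellings of $\wh m$. Define $\dL(\wh M,M)$ in the same way with the sup norm.

Errors in $\Lor$ are governed by a weaker norm on $\BB$, namely
\[
\|(b,g)\|_\flat=|b|+\sup_{\phi\in\mathcal F}\Big|\int_0^1\phi g\Big|,\qquad
\mathcal F=\{v,\ G(x,\cdot)v:\ \|v\|_{C^s}\le1,\ x\in[0,1]\}.
\]
The set $\mathcal F$ is bounded in $C^\sigma$, and $\|\cdot\|_\flat\lesssim\|\cdot\|_\HH$.

\begin{proposition}\label{pro:pert}
Assume (H-1). Let $\wh m,\wh M$ be the modes formed from some $\wh\mu\in\BB$ and the $j$-th largest positive eigenvalue of a symmetric continuous kernel $\wh\Sigma$. Set $T=\|\wh\mu-\mu\|_\infty+\|\wh\Sigma-\Sigma\|_\infty$. There are $c,C>0$ such that, if $T\le c$, these modes are well defined and
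\[
\dB(\wh m,m)+\dL(\wh M,M)\le CT .
\]
Under (H-2) the constants are uniform over $\mathcal P$, and also
\begin{equation}\label{eq:weakpert}
\dL(\wh M,M)\le C\big(\|\wh\mu-\mu\|_\flat+\|(\wh\Sigma-\Sigma)\nu_j\|_\flat+T^2\big).
\end{equation}
\end{proposition}

\subsection{Double Stochasticity: Consistency}\label{sec:cons}

Consider one sample of size $N$. If all its values are zero, set $\wt\xi=0$. Otherwise let $\wt\ell$ be the perspective image of its empirical LC. With $d=\lceil N^{1/8}\rceil$, form the second differences
\[
a_l=-(d+2)^2\Big[\wt\ell\Big(\frac{l}{d+2}\Big)-2\wt\ell\Big(\frac{l+1}{d+2}\Big)+\wt\ell\Big(\frac{l+2}{d+2}\Big)\Big],\qquad l=0,\dots,d.
\]
Let $\ln_N(a)=\ln\min\{N,\max\{a,1/N\}\}$, and define $\wt\xi=(\wt b,\wt g)$ by
\begin{equation}\label{eq:pilot}
\wt b=\ln_N\wt\ell(0),\qquad\wt g(x)=\sum_{l=0}^d\ln_N(a_l)\binom dlx^l(1-x)^{d-l}.
\end{equation}
Let $\wt m,\wt M$ be the modes formed from the empirical mean and covariance of $\wt\xi_1,\dots,\wt\xi_n$.

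\begin{theorem}\label{thm:cons}
Assume (H-1) and $\min_{i\le n}N_i\to\infty$. Then $D_n=n^{-1}\sum_{i\le n}\|\wt\xi_i-\xi_i\|_\BB^2\to0$ a.s.\ and in $L^1(\mathbb P)$, and
\[
\dB(\wt m,m)\to0,\qquad\dL(\wt M,M)\to0\qquad\text{a.s.\ and in }L^2(\mathbb P).
\]
If $\E\|\xi\|^4_\BB<\infty$, then also $\sup_{n}\max_{i\le n}\E\|\wt\xi_i\|_\BB^4<\infty$.
\end{theorem}

The first and last assertions together are Assumption (A-3) of \cite{AB}. For the estimator \eqref{eq:pilot}, that assumption is thus a consequence of the other hypotheses made there.

\subsection{Double Stochasticity: Minimax Rates}

From now on $N_i=N$ for all $i$, and $\Lambda=\min\{N,\sqrt{N\ln n}\}$. The upper bounds extend to unequal sizes with $N=\min_iN_i$, by discarding observations.

\begin{theorem}\label{thm:main}
Let $s,R>0$. There is $\delta^*=\delta^*(s,R,j)>0$ such that the following holds for $0<\delta\le\delta^*$.
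\begin{enumerate}
\item[(i)] For all $n\ge2$ and $N\ge1$, with infima over all estimators,
\begin{align*}
\inf_{\wh m}\sup_{\mathcal P}\big(\E\,\dB(\wh m,m)^2\big)^{1/2}&\asymp n^{-1/2}+\Lambda^{-s},\\
\inf_{\wh M}\sup_{\mathcal P}\big(\E\,\dL(\wh M,M)^2\big)^{1/2}&\asymp n^{-1/2}+\Lambda^{-\gamma}.
\end{align*}
The estimator $\wh m$ of Subsection~\ref{sec:est} and $\wh M=\psi^{-1}(\wh m)$ attain the two rates.
\item[(ii)] Let $M_n$ be the empirical Lorenz modes of the unobserved $\xi_1,\dots,\xi_n$. If $n\to\infty$ and $\Lambda^\gamma/\sqrt n\to\infty$, then $\sqrt n\,\dL(\wh M,M_n)\to0$ in probability, uniformly over $\mathcal P$.
\item[(iii)] For every $N$, two laws in $\mathcal P$ with different modes generate the same distribution of the data for all $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the rate $n^{-1/2}$ is attainable in $\BB$ exactly when $N\gtrsim n^{1/s}/\ln n$, and in $\Lor$ exactly when $N\gtrsim n^{1/\gamma}/\ln n$. By (ii), beyond the second threshold nothing is lost to first order by not observing the curves. By (iii) and Theorem~\ref{thm:cons}, consistency is possible if and only if $N\to\infty$. The restriction $\delta\le\delta^*$ is used only for the lower bounds and (iii). Some restriction is needed, since $\mathcal P$ is empty for large $\delta$.
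\end{remark}

\subsection{The Rate-Optimal Estimator}\label{sec:est}

Averaging over the $n$ measures reduces noise but not bias. Each $\xi_i$ is therefore estimated with very small bias, at the price of a variance that may be large. The construction depends on $s$ and $R$, and its constants are not tuned for practical use. For $N$ below a large constant, set $\wh m^\pm=0$. Otherwise put
\begin{equation}\label{eq:tuning}
N_*=\lfloor N/10\rfloor,\qquad\omega^2=N_*\max\{1,c_2\min(N_*,\ln n)\},\qquad h=\omega^{-2+\sigma/(2s)}.
\end{equation}
The small constants $c_1$ (used below) and $c_2$ are fixed in the proofs. Note that $\omega\asymp\Lambda$, $\sqrt{N_*}\le\omega\le\sqrt{c_2}N_*$ and $h\le1/\omega$. Let $K$ be the smoothing kernel at frequency $\omega$ given in Lemma~\ref{lem:kernel}. Take five disjoint subsamples $I_1,\dots,I_5$, of size $N_*$ each, from the sample of one measure.

\emph{Pilot estimates.} Compute $\wt g$ from $I_1$ by \eqref{eq:pilot}. Let $v^*$ be the midrange of the logarithms of the positive values in $I_1$, or $+\infty$ if there are none. Set $\varsigma(v)=1$ for $v\le v^*$ and $\varsigma(v)=-1$ otherwise, so that windows point away from the nearer end of the support. Let $\wt f(v)$ be $N_*^{1/8}$ times the fraction of $I_1$ with logarithm between $v$ and $v+\varsigma(v)N_*^{-1/8}$, truncated to $[c_0,1/c_0]$.

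\emph{The log-density.} Let $P$ be a polynomial on $[0,1]$, extended by zero, with $\int_0^1P(u)u^l\,du=\ind\{l=0\}$ for $0\le l\le\lceil s\rceil$. Take $J_0=\lceil16s/\sigma\rceil$ disjoint blocks of size $\lfloor N_*/J_0\rfloor$ in $I_2$. Let $\wh f_a(v)$ be the mean over block $a$ of $h^{-1}P(\varsigma(v)(\ln X-v)/h)$, zeros contributing $0$. Set
\[
\wh\rho(v)=\ln\wt f(v)-\sum_{l=1}^{J_0}\frac1l\prod_{a=1}^l\Big(1-\frac{\wh f_a(v)}{\wt f(v)}\Big).
\]

\emph{The Taylor statistic.} Let $Z=Z(X)$ have its mean in a known compact convex set. Let $\wt\theta$ be the projection on that set of the mean of $Z$ over $I_4$. For each $l\le J=\lfloor c_1N_*\rfloor$, take $l$ disjoint blocks of size $\lfloor N_*/l\rfloor$ in $I_5$, with means $\bar Z_{l,1},\dots,\bar Z_{l,l}$. For an analytic function $\Phi$, set
\[
\mathcal T[\Phi;Z]=\Phi(\wt\theta)+\sum_{l=1}^{J}\frac1{l!}\Phi^{(l)}(\wt\theta)\big[\bar Z_{l,1}-\wt\theta,\dots,\bar Z_{l,l}-\wt\theta\big].
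\]

\emph{One curve.} Following \eqref{eq:repr}, let
\[
\Phi_{x,y}(z)=K(x,\mathsf x(z))\,\mathsf w(z)\,\big[\mathsf a(z)-\wh\rho(\ln y)-\wt g(\mathsf x(z))\big],
\]
and define $\wh\xi=(\wh b,\wh g)$ by
\[
\wh b=\mathcal T[\logit;\ind\{X=0\}],\qquad
\wh g(x)=K\wt g(x)+\frac1{N_*}\sum_{Y\in I_3,\ Y>0}\mathcal T[\Phi_{x,Y};Z_Y].
\]
The convex sets are $\logit^{-1}([-R,R])$ and $\Theta$, respectively. The result does not depend on the scale of the data.

\emph{The modes.} The two halves of sample $i$ give conditionally independent copies $\wh\xi_{i,1},\wh\xi_{i,2}$. Set
\[
\wh\mu=\frac1{2n}\sum_{i}(\wh\xi_{i,1}+\wh\xi_{i,2}),\qquad
\wh\Sigma=\frac1{2n}\sum_i(\wh\xi_{i,1}\otimes\wh\xi_{i,2}+\wh\xi_{i,2}\otimes\wh\xi_{i,1})-\wh\mu\otimes\wh\mu .
\]
Form $\wh m^\pm$ from these, taking $\wh\alpha_j=0$ if there are fewer than $j$ positive eigenvalues. Finally, truncate $\wh m^\pm$ pointwise at $\pm((1+k)R+1)$.

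\appendix
\section{Appendix}

\subsection{Useful properties of $K$ and $\mathcal T$}\label{app:tools}

\begin{lemma}\label{lem:kernel}
For $\omega\ge1$ there is a real symmetric kernel $K$ on $[0,1]^2$, which extends to an entire function, such that for $x,u\in[0,1]$, $z\in\mathbb C$ and $l\in\{0,1\}$,
\begin{equation}\label{eq:K1}
\omega^{-l}|\partial_x^lK(x,u+z)|\lesssim\omega(1+\omega|x-u|)^{-4}e^{C\omega|z|}.
\end{equation}
Moreover, for $s'\in\{\sigma,s\}$,
\begin{equation}\label{eq:K2}
\|g-Kg\|_\infty\lesssim\omega^{-s'}\|g\|_{C^{s'}},\qquad\sup_{\phi\in\mathcal F}|\langle\phi,g-Kg\rangle|\lesssim\omega^{-\gamma}\|g\|_{C^s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf k$ have a real, even, $C^\infty$ Fourier transform, supported in $[-1,1]$ and equal to $1$ near $0$. Then $\int\mathsf k=1$ and all higher moments vanish. By the Paley--Wiener theorem, $|\mathsf k(u+z)|\lesssim(1+|u|)^{-4}e^{2|z|}$ for real $u$ and complex $z$. Put $\mathsf k_\omega=\omega\mathsf k(\omega\,\cdot)$.

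Extend functions from $[0,1]$ to $\R$ by Hestenes' reflection \cite{H}. With $r=\lceil s\rceil+2$, solve $\sum_{l=1}^r\beta_l(-1/l)^a=1$ for $a=0,\dots,r-1$, and set, for $u>0$,
\[
g(-u)=\sum_l\beta_lg(u/l)\ind\{u\le l\},\qquad g(1+u)=\sum_l\beta_lg(1-u/l)\ind\{u\le l\}.
\]
For $s'\le r$, the extension is bounded on $\R$ and in $C^{s'}([-1,2])$ by $C\|g\|_{C^{s'}}$. Let $K_0g$ be its convolution with $\mathsf k_\omega$, restricted to $[0,1]$. Taylor's formula and the vanishing moments give $\|g-K_0g\|_\infty\lesssim\omega^{-s'}\|g\|_{C^{s'}}$. The kernel is
\[
K_0(x,u)=\mathsf k_\omega(x-u)+\sum_ll\beta_l\big[\mathsf k_\omega(x+lu)+\mathsf k_\omega(x-1-l(1-u))\big].
\]
On $[0,1]^2$ every argument has modulus at least $|x-u|$. Hence
\[
|K_0(x+z',u+z)|\lesssim\omega(1+\omega|x-u|)^{-4}e^{C\omega(|z|+|z'|)}.
\]
Define $K=K_0+K_0^*-K_0^*K_0$. The last bound is preserved by adjoints and composition, so it holds for $K$, and Cauchy's estimate in $z'$ gives \eqref{eq:K1}. Since $I-K=(I-K_0^*)(I-K_0)$ and $K_0^*$ is bounded for the sup norm, the first part of \eqref{eq:K2} follows.

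For the second part, $\langle\phi,g-Kg\rangle=\langle\phi-K_0\phi,g-K_0g\rangle$. It is thus enough to show that $\|\phi-K_0\phi\|_{L^1}\lesssim\omega^{-\min\{s,2\}}$. Let $h_0(u)=(u-x_0)_+$. The function $G(x_0,\cdot)v+v(x_0)h_0$ is bounded in $C^{\min\{s,2\}}$, so only $h_0$ needs attention. Given $x$, subtract from $h_0$ the affine function that agrees with it on the side of $x_0$ containing $x$. That affine function is reproduced up to $O(\omega^{-2})$, and the remainder is at most $|u-x|\ind\{|u-x|\ge|x-x_0|\}$ in modulus. Therefore
\[
|h_0-K_0h_0|(x)\lesssim\omega^{-2}+\omega^{-1}(1+\omega|x-x_0|)^{-2},
\]
which has integral $O(\omega^{-2})$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $q\ge2$, and let $Z$ be a bounded vector of dimension at most three, with mean $\theta$ in a compact convex set. Suppose that $\Phi$ is holomorphic near the closed complex $r_0$-neighbourhood of that set, and that $|\Phi(z)|\le Ae^{C_0\omega|z-\theta|}$ on this neighbourhood. If $c_1$ and then $c_2$ are small enough, and $\omega\le\sqrt{c_2}N_*$, then
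\[
|\E\mathcal T[\Phi;Z]-\Phi(\theta)|\le CAe^{-cN_*},\qquad\|\mathcal T[\Phi;Z]\|_q\le CAe^{C\omega^2/N_*}.
\]
The constants depend only on $q,r_0,C_0$, the set, the bound on $Z$ and $c_1$. They do not depend on $c_2$.
\end{lemma}

\begin{proof}
Let $\Delta=|\wt\theta-\theta|$. Projection is a contraction, so Hoeffding's inequality gives $\mathbb P(\Delta>u)\le6e^{-cN_*u^2}$. For $r\le r_0$, Cauchy's estimate on a polydisc with radii $r/l$, together with $l^l\le e^ll!$, yields
\begin{equation}\label{eq:cauchy}
\frac1{l!}\big|\Phi^{(l)}(\wt\theta)[v_1,\dots,v_l]\big|\le A(e/r)^le^{C_0\omega(r+\Delta)}\prod_a|v_a| .
\end{equation}
Put $\Delta_0=r_0/(2e^3)$. Taking $r=r_0$ shows that always $|\mathcal T|\le AC^{J+1}e^{C\omega}$. For small $c_1,c_2$, the event $\{\Delta>\Delta_0\}$ therefore contributes at most $CAe^{-cN_*}$ to both claims.

Now condition on $I_4$ and suppose that $\Delta\le\Delta_0$. The blocks in each term are independent. So the conditional mean of $\mathcal T$ is the Taylor polynomial of degree $J$ of $\zeta\mapsto\Phi(\wt\theta+\zeta(\theta-\wt\theta))$, evaluated at $\zeta=1$. This function is bounded by $Ae^{C\omega}$ on $|\zeta|\le2$. The remainder is at most $Ae^{C\omega}2^{-J}$, which proves the first claim for small $c_2$.

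The conditional $q$-norm of $\bar Z_{l,a}-\wt\theta$ is at most $\varrho_l=C\sqrt{l/N_*}+\Delta$. For small $c_1$, the radius $r=e^3\varrho_l$ is allowed in \eqref{eq:cauchy}. By independence, the conditional $q$-norm of term $l$ is at most
\[
A\exp\big(-2l+C\omega\sqrt{l/N_*}+C\omega\Delta\big)\le A\exp\big(-l+C\omega^2/N_*+C\omega\Delta\big).
\]
The same holds for $l=0$. Sum over $l$ and use $\|e^{C\omega\Delta}\|_q\le Ce^{C\omega^2/N_*}$, which follows from the tail bound on $\Delta$.
\end{proof}

\subsection{Proofs}\label{app:proofs}

By scale invariance, a single measure may be assumed to have mean one.

\begin{proof}[Proof of Proposition~\ref{pro:stab}]
For $a=1,2$ and $w\in[0,1]$, let $H_a(x,w)=xw-L_a(1-(1-x)w)$. By \eqref{eq:param}, it vanishes at $w=w_a(x)$. Its slope in $w$ is $x+(1-x)L_a'$, which is at most $1/\kappa$ everywhere and at least $\kappa$ for $w\le w_a(x)$. If $w_1(x)\le w_2(x)$, then
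\[
\kappa(w_2-w_1)\le-H_2(x,w_1)=H_1(x,w_1)-H_2(x,w_1)\le\|L_1-L_2\|_\infty .
\]
Conversely, if $L_1(p)>L_2(p)$, then $p=p_1(x)$ for some $x$, and $L_1(p)-L_2(p)=H_2(x,w_1)\le|w_1-w_2|/\kappa$. The indices can be exchanged in both arguments. Finally, $1\ge w_a=L_a+1-p\ge L_a+\kappa(1-L_a)\ge\kappa$, so $|w_1-w_2|\le|\ell_1-\ell_2|\le\kappa^{-2}|w_1-w_2|$. This proves the inequalities.

For $L=\psi^{-1}(b,g)$, put
\[
U=1+\ell-x\ell'=1+e^b+\int_0^xue^{g(u)}du,\qquad V=1+\ell+(1-x)\ell'=1+\int_x^1(1-u)e^{g(u)}du .
\]
Differentiating \eqref{eq:param} gives
\begin{equation}\label{eq:UV}
p'=Vw^2,\qquad y(x):=L'(p(x))=U/V,\qquad y'=e^g/(wV^2).
\end{equation}
Both $U$ and $V$ lie in $[1,3e^{\|\xi\|_\BB}]$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:repr}]
By \eqref{eq:UV}, $y(x)=Q(p(x))$ increases strictly and parametrizes the support of $\lambda$. By \eqref{eq:param}, $\theta(y(x))=((1-x)w,\ xw/y,\ 1/y)$. Since $(1-x)U+xV=1/w$,
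\[
\theta_2+\theta_1\theta_3=w/y,\qquad\theta_1+\theta_2=1/(Vy)=1/U .
\]
Hence $\mathsf x(\theta)=x$, $\mathsf w(\theta)=1/p'$ and $\mathsf a(\theta)=\ln(yV^3w^3)$. Also $f(\ln y)=yp'/y'=yV^3w^3e^{-g}$. This proves \eqref{eq:repr} and $\theta(y)\in\Theta$. Under the stated bounds, the last expression is bounded below and bounded in $C^s$ as a function of $x$. The map $x\mapsto\ln y(x)$ is bounded in $C^{s+1}$ with derivative bounded below, so its inverse is bounded in $C^{s+1}$. The claims on $f$ follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:shift}]
At a fixed threshold $y>0$, the share $L$ does not depend on $t$, while $1-p$ is multiplied by $t$. By \eqref{eq:param}, the new coordinates $(u,w_t)$ satisfy $uw_t=xw$ and $(1-u)w_t=t(1-x)w$. Thus $x=\tau_t(u)$ and
\[
1+\ell_t(u)=t^{-1}(1-u+tu)\big(1+\ell(\tau_t(u))\big).
\]
It follows that $\ell_t(0)=(2-t)/t$ and $\ell_t''(u)=t(1-u+tu)^{-3}\ell''(\tau_t(u))$.
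\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pert}]
Drop the index $j$ on the eigenelements, and let $E=\wh\Sigma-\Sigma$, whose operator norm is at most $2T$. Weyl's inequality gives $|\wh\alpha-\alpha|\le2T$, and $\wh\alpha$ is positive and simple for small $T$. Choose $\langle\wh\nu,\nu\rangle\ge0$ and put $v=\wh\nu-\nu$. The identity $(\Sigma-\alpha)\wh\nu=(\wh\alpha-\alpha-E)\wh\nu$ and the gap give $\|v\|_\HH\le CT$. Then $\wh\alpha\wh\nu-\alpha\nu=E\wh\nu+\Sigma v$ gives $\|v\|_\infty\le CT$. Together with Proposition~\ref{pro:stab}, this proves the first bound.

Assume (H-2). The formula $\Sigma u=\E[\langle\xi-\mu,u\rangle(\xi-\mu)]$ shows that $\nu$, and hence $m^\pm$, is bounded in $\R\times C^s$. It also shows that
\[
|\langle u,\nu\rangle|+\|\Sigma u\|_\HH\lesssim\|u\|_\flat .
\]
Let $u=E\nu+(E-\wh\alpha+\alpha)v$ and $S=\|E\nu\|_\flat+T^2$, so that $\|u\|_\flat\lesssim S$. The eigenvalue equations give
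\[
(\alpha-\Sigma)v=u-(\wh\alpha-\alpha)\nu=:u' .
\]
Taking the scalar product with $\nu$ gives $\wh\alpha-\alpha=\langle u,\nu\rangle$, so $|\wh\alpha-\alpha|+\|u'\|_\flat\lesssim S$. Next, $(\alpha-\Sigma)\Sigma v=\Sigma u'$ and $\langle v,\nu\rangle=-\|v\|^2_\HH/2$. Hence
\[
\|\Sigma v\|_\HH\le\delta^{-1}\|\Sigma u'\|_\HH+\alpha\|v\|_\HH^2/2\lesssim S .
\]
Since $\alpha v=u'+\Sigma v$, one gets $\|v\|_\flat\lesssim S$, and so $\|\wh m^\pm-m^\pm\|_\flat\lesssim\|\wh\mu-\mu\|_\flat+S$.

Finally, expand the exponentials in \eqref{eq:green} around $m^\pm=(b^\pm,g^\pm)$. As $e^{g^\pm}$ is bounded in $C^s$, the linear term is $O(\|\wh m^\pm-m^\pm\|_\flat)$ uniformly in $x$. The remainder is $O(T^2)$. Proposition~\ref{pro:stab} gives \eqref{eq:weakpert}.
\end{proof}

The next lemma serves both theorems. Write $\osc_g$ for the modulus of continuity of $g$. For a sample of size $N$, let $\mathcal E$ be the event that the empirical distribution function is uniformly within $N^{-3/8}$ of the true one. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma} gives $\mathbb P(\mathcal E^c\mid\Gamma)\le2\exp(-2N^{1/4})$.

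\begin{lemma}\label{lem:pilot}
For an absolute constant $C$, the estimator \eqref{eq:pilot} satisfies $\|\wt\xi-\xi\|_\BB\le C(e_N(\xi)+\ind_{\mathcal E^c}\ln N)$, where
\[
e_N(\xi)=N^{-1/16}+\osc_g(N^{-1/16})+\|\xi\|_\BB\,\ind\{80\|\xi\|_\BB>\ln N\}.
\]
\end{lemma}

\begin{proof}
Since $\|\wt\xi\|_\BB\le2\ln N$, it is enough to treat the case where $\mathcal E$ holds, $80\|\xi\|_\BB\le\ln N$, and $N$ exceeds an absolute constant. By Proposition~\ref{pro:stab}, the positive observations lie in $[\kappa,1/\kappa]$, where $1/\kappa=3e^{\|\xi\|_\BB}\le3N^{1/80}$. The $L^1$ distance between the empirical and true quantile functions equals that between the distribution functions, so it is at most $\kappa^{-1}N^{-3/8}\le1/2$. The empirical LC is therefore $\kappa/2$-regular and within $2\kappa^{-1}N^{-3/8}$ of $L$. Proposition~\ref{pro:stab} gives $\|\wt\ell-\ell\|_\infty\le16\kappa^{-4}N^{-3/8}$.

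Computed with $\ell$ in place of $\wt\ell$, the number $a_l$ equals $e^{g(x_l)}\ge\kappa$ for some $x_l$ with $|x_l-l/d|\le2/d$. The relative error of $a_l$ is thus at most $Cd^2\kappa^{-5}N^{-3/8}\le CN^{-1/16}$, and the same holds for $\wt\ell(0)$. Truncation does not increase the errors. So $|\wt b-b|\le CN^{-1/16}$, and $\wt g$ is within $CN^{-1/16}+\osc_g(2/d)$ of the Bernstein polynomial of $g$. By the classical bound for Bernstein polynomials, the latter is within $2\osc_g(d^{-1/2})$ of $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
As $N\to\infty$, $e_N(\xi)$ decreases to $0$, and it is at most $1+3\|\xi\|_\BB$. Hence $\E e_N(\xi)^2\to0$. For any fixed $N$ and all large $n$, Lemma~\ref{lem:pilot} gives
\[
D_n\le\frac Cn\sum_ie_{N}(\xi_i)^2+\frac Cn\sum_i\ind_{\mathcal E_i^c}\ln^2N_i .
\]
The first average tends a.s.\ to its mean $\E e_N(\xi)^2$. For each $n$, the terms of the second are independent. Their fourth moments are uniformly bounded and their means tend uniformly to $0$. The fourth central moment of the second average is then $O(n^{-2})$, and the Borel--Cantelli lemma shows that it tends to $0$ a.s. Letting $N\to\infty$ gives $D_n\to0$ a.s.\ and in $L^1(\mathbb P)$. The claim on fourth moments follows directly from Lemma~\ref{lem:pilot}.

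Let $\mu_n,\Sigma_n$ be the empirical mean and covariance of the $\xi_i$, and $\wt\mu,\wt\Sigma$ those of the $\wt\xi_i$. With $S_n=n^{-1}\sum_i\|\xi_i\|_\BB^2$, the Cauchy--Schwarz inequality gives, as in \cite{AB},
\[
\|\wt\mu-\mu_n\|_\BB\le D_n^{1/2},\qquad\|\wt\Sigma-\Sigma_n\|_\infty\le C(D_n+\sqrt{D_nS_n}).
\]
The strong law in the separable Banach spaces $C(\TT)$ and $C(\TT^2)$ gives $\mu_n\to\mu$ and $\Sigma_n\to\Sigma$ a.s. Proposition~\ref{pro:pert} now yields the a.s.\ convergence of the modes. Since $\wt\alpha_j\wt\nu_j(x)^2\le\wt\Sigma(x,x)$, one has $\|\wt m^\pm\|_\BB^2\le C(S_n+D_n)$. The right side converges in $L^1(\mathbb P)$, so it is uniformly integrable. Together with $\dL\le1$, this gives convergence in $L^2(\mathbb P)$.
\end{proof}

The following lemma is the main step towards the upper bounds. Set
\[
\varepsilon=\frac{\sigma}{16(1+s)},\qquad q=\frac4\varepsilon,\qquad\vartheta=\frac{\omega^2}{N_*}\ge1 .
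\]

\begin{lemma}\label{lem:one}
Fix $\Gamma$ with $|b|\le R$ and $\|g\|_{C^s}\le R$, and let $\bar\xi=\E\wh\xi$. Then
\begin{equation}\label{eq:bias}
\|\bar\xi-\xi\|_\BB\lesssim\omega^{-s},\qquad\|\bar\xi-\xi\|_\flat\lesssim\omega^{-\gamma}.
\end{equation}
For $x\in[0,1]$ and $l\in\{0,1\}$, and with $C$ not depending on $c_2$,
\begin{equation}\label{eq:var}
\|\wh b-b\|_q+\omega^{-l}\|\partial^l(\wh g-Kg)(x)\|_q\lesssim\eta:=N_*^{-\varepsilon}e^{C\vartheta}.
\end{equation}
\end{lemma}

\begin{proof}
The statistic $\mathcal T$ is linear in $\Phi$ and reproduces constants. Also $|\logit z-b|\lesssim|z-\pi|\le\omega^{-1}e^{\omega|z-\pi|}$ near $\logit^{-1}([-R,R])$. So Lemma~\ref{lem:taylor} proves all the claims on $\wh b$. The functional component takes three steps. Let $\mathcal E$ refer to $I_1$, and let $v$ range over the support of $f$.

\smallskip\noindent\underline{FIRST STEP: the log-density.}
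By Proposition~\ref{pro:repr}, the length of the support is bounded above and below. On $\mathcal E$, the point $v^*$ is within $O(N_*^{-3/8})$ of its midpoint. All windows then lie inside the support, and $|\wt f-f|\lesssim N_*^{-\sigma/8}$. Given $I_1$, the mean of $\wh f_a(v)$ is
\[
f_h(v)=\int_0^1P(u)f(v+\varsigma(v)hu)\,du .
\]
It is always bounded, and $|f_h-f|\lesssim h^s$ on $\mathcal E$. Since $(N_*h)^{-1}=\vartheta\omega^{-\sigma/(2s)}$, Rosenthal's inequality bounds the conditional $q$-norm of $\wh f_a(v)-f_h(v)$ by
\[
C\big[(N_*h)^{-1/2}+(N_*h)^{-1+1/q}\big]\lesssim\vartheta N_*^{-\varepsilon}.
\]
The factors in $\wh\rho$ are conditionally independent. Their conditional $q$-norms are $O(\vartheta N_*^{-\varepsilon})$ on $\mathcal E$ and $O(\vartheta)$ on $\mathcal E^c$. Hence
\begin{equation}\label{eq:rho}
\|\wh\rho(v)-\rho(v)\|_q\lesssim\vartheta^{J_0}N_*^{-\varepsilon}.
\end{equation}
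Moreover, $\E[\wh\rho\mid I_1]=\ln\wt f-\sum_{l\le J_0}(1-f_h/\wt f)^l/l$ is always bounded. On $\mathcal E$ one has $|1-f_h/\wt f|\lesssim N_*^{-\sigma/8}$, so this conditional mean equals $\ln f_h+O(N_*^{-2s})$. Thus $\beta(x)=(\E\wh\rho-\rho)(\ln y(x))$ satisfies $\|\beta\|_\infty\lesssim h^s$.

\smallskip\noindent\underline{SECOND STEP: the bias $\beta$ in the weak norm.}
Let $\phi\in\mathcal F$. The function $\Omega(v)=\phi(\mathsf x(\theta(e^v)))\,\mathsf w(\theta(e^v))$ is bounded in $C^\sigma$. On $\mathcal E$, $\ln f_h-\ln f=(f_h-f)/f+O(h^{2s})$. So \eqref{eq:repr} gives
\[
\langle\phi,\beta\rangle=\E\Big[\ind_{\mathcal E}\int\Omega\,(f_h-f)\,dv\Big]+O(\omega^{-2s}).
\]
A primitive $F$ of $f$ is bounded in $C^{s+1}$. On $\mathcal E$, the integral of $f_h-f$ over an interval on one side of $v^*$ is a difference of two values of $\int_0^1P(u)[F(v+\varsigma hu)-F(v)]\,du$, and is therefore $O(h^{s+1})$. Cut the support into $O(h^{-1/2})$ such intervals of length at most $h^{1/2}$, and replace $\Omega$ by one of its values on each. This gives
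\[
\Big|\int\Omega(f_h-f)\Big|\lesssim h^{s+1/2}+h^{s+\sigma/2}\lesssim h^s\omega^{-\sigma/2}=\omega^{-2s}.
\]
By \eqref{eq:K2}, also $|\langle K\phi-\phi,\beta\rangle|\lesssim\omega^{-\sigma}h^s\le\omega^{-2s}$. As $K$ is symmetric,
\begin{equation}\label{eq:beta}
\|K\beta\|_\infty\lesssim\omega^{-s},\qquad\sup_{\phi\in\mathcal F}|\langle\phi,K\beta\rangle|\lesssim\omega^{-2s}.
\end{equation}

\smallskip\noindent\underline{THIRD STEP: the Taylor correction.}
On $\Theta$, the quantities $z_3$, $z_1+z_2$ and $z_2+z_1z_3$ are at least $\kappa^2$. So $\mathsf x,\mathsf w,\mathsf a$ are holomorphic, bounded and Lipschitz on a fixed complex neighbourhood of $\Theta$. Differentiating \eqref{eq:pilot} gives $|\wt g'(\zeta)|\le2d\ln N_*\,(|\zeta|+|1-\zeta|)^{d-1}$, where $d=\lceil N_*^{1/8}\rceil\le\omega$. For $u\in[0,1]$ it follows that
\[
|\wt g(\zeta)-\wt g(u)|\le2d\ln N_*\,|\zeta-u|e^{2d|\zeta-u|}\lesssim N_*^{-1/4}e^{3\omega|\zeta-u|}.
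\]
Let $u_y=\mathsf x(\theta(y))$. At $z=\theta(y)$, the bracket in $\Phi_{x,y}$ equals $(g-\wt g)(u_y)+(\rho-\wh\rho)(\ln y)$. By \eqref{eq:K1}, conditionally on $I_1,I_2,I_3$, Lemma~\ref{lem:taylor} applies to $\omega^{-l}\partial_x^l\Phi_{x,y}$ with
\[
A_{x,y}=C\omega(1+\omega|x-u_y|)^{-4}\big(\|\wt g-g\|_\infty+|(\wh\rho-\rho)(\ln y)|+N_*^{-1/4}\big).
\]
By Lemma~\ref{lem:pilot} and \eqref{eq:rho}, the last factor has $q$-norm $O(\vartheta^{J_0}N_*^{-\varepsilon})$ for each $y$.

The first bound of Lemma~\ref{lem:taylor}, followed by integration in $y$ using \eqref{eq:repr}, gives uniformly in $x$
\[
\E\wh g=\E\big[K\wt g+K(g-\wt g)\big]-K\beta+O(e^{-cN_*})=Kg-K\beta+O(e^{-cN_*}).
\]
With \eqref{eq:K2} and \eqref{eq:beta}, this proves \eqref{eq:bias}.

For \eqref{eq:var}, the term $\omega^{-l}\partial^lK(\wt g-g)$ has $q$-norm $O(N_*^{-\varepsilon})$. Given $I_3$, Minkowski's inequality and Lemma~\ref{lem:taylor} bound the $q$-norm of the remaining sum by
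\[
C\eta\sum_{Y\in I_3,\ Y>0}\frac{\omega}{N_*}(1+\omega|x-u_Y|)^{-4}.
\]
The summands, set to $0$ when $Y=0$, are independent and lie in $[0,1]$. Their sum has bounded mean, because $u_Y$ has the bounded density $p'$. It therefore has a bounded exponential moment, and \eqref{eq:var} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bounds and (ii)]
For bounded $N$ the rates are of order one, so let $N$ be large. Let $\bar\mu_n,\bar\Sigma_n$ be the empirical mean and covariance of the $\bar\xi_i=\E[\wh\xi_{i,1}\mid\Gamma_i]$. The error is split into three parts.

\smallskip\noindent\underline{Sampling of the measures.}
The functions $\xi$ and $\xi\otimes\xi$ are uniformly bounded and $\sigma$-H\"older. By Hoeffding's inequality, their centred and normalized sums have sub-Gaussian increments for the metric $|x-x'|^\sigma$. Dudley's entropy bound \cite[Section~2.2]{VW} gives
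\[
\|T_1\|_2\lesssim n^{-1/2},\qquad T_1:=\|\mu_n-\mu\|_\infty+\|\Sigma_n-\Sigma\|_\infty .
\]

\smallskip\noindent\underline{Bias.}
With $r_i=(\bar\xi_i-\bar\mu_n)-(\xi_i-\mu_n)$, one has
\[
\bar\Sigma_n-\Sigma_n=\frac1n\sum_i\big[r_i\otimes(\bar\xi_i-\bar\mu_n)+(\xi_i-\mu_n)\otimes r_i\big].
\]
If $v$ is bounded in $\R\times C^s$, then $|\langle r_i,v\rangle|\lesssim\|r_i\|_\flat$. So \eqref{eq:bias} gives, almost surely and for all such $v$,
\begin{equation}\label{eq:poolbias}
\|\bar\mu_n-\mu_n\|_\infty+\|\bar\Sigma_n-\Sigma_n\|_\infty\lesssim\omega^{-s},\qquad
\|\bar\mu_n-\mu_n\|_\flat+\|(\bar\Sigma_n-\Sigma_n)v\|_\flat\lesssim\omega^{-\gamma}.
\end{equation}

\smallskip\noindent\underline{Noise.}
Let $T_2=\|\wh\mu-\bar\mu_n\|_\infty+\|\wh\Sigma-\bar\Sigma_n\|_\infty$ and $e_{i,a}=\wh\xi_{i,a}-\bar\xi_i$. Given the measures, each of the sequences $e_{i,a}$, $e_{i,a}\otimes\bar\xi_i$ and $e_{i,1}\otimes e_{i,2}$ is independent over $i$ and centred. By \eqref{eq:K1} and \eqref{eq:var}, $\omega^{-l}|\partial^l\bar\xi_i|\lesssim1+\eta$. By \eqref{eq:var} and the Marcinkiewicz--Zygmund inequality, the averages of the three sequences have pointwise $q$-norm $O(n^{-1/2}(\eta+\eta^2))$. This remains true after applying $\omega^{-1}\partial$ in one or both variables. The fundamental theorem of calculus on squares of side $1/\omega$ gives
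\[
\|F\|_\infty^q\lesssim\omega^2\sum_{l,l'\in\{0,1\}}\iint_{[0,1]^2}\big|\omega^{-l-l'}\partial_1^l\partial_2^{l'}F\big|^q ,
\]
and the analogue in one variable has the factor $\omega$. Also $\|\wh\mu\otimes\wh\mu-\bar\mu_n\otimes\bar\mu_n\|_\infty\lesssim\|\wh\mu-\bar\mu_n\|_\infty+\|\wh\mu-\bar\mu_n\|^2_\infty$. Since $q\ge4$ and $\omega^{2/q}\le N_*^{\varepsilon/2}$,
\[
\|T_2\|_2\lesssim n^{-1/2}\omega^{2/q}(\eta+\eta^2)\lesssim n^{-1/2}N^{-\varepsilon/2}e^{C\vartheta}.
\]
Now $\vartheta\le1+c_2\ln n$. Choose $c_2$ so small that $e^{C\vartheta}\lesssim n^{\varepsilon/(16s)}$. Then
\begin{equation}\label{eq:noise}
\|T_2\|_2\lesssim n^{-1/2}\big(n/N^{8s}\big)^{\varepsilon/(16s)}.
\end{equation}
If $n\le N^{8s}$, the right side is at most $n^{-1/2}$. Otherwise it is at most $n^{-1/4}\le N^{-2s}\lesssim\Lambda^{-\gamma}$, because $\varepsilon/(16s)<1/4$.

\smallskip\noindent\underline{Conclusion.}
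In Proposition~\ref{pro:pert}, $T\lesssim T_1+T_2+\omega^{-s}$, so $\min\{1,T\}^2\lesssim T_1+T_2+\omega^{-2s}$. Since $\|m^\pm\|_\infty\le(1+k)R$, the final truncation is inactive when $T$ is below a small constant. For larger $T$, both losses are bounded, and hence $O(\min\{1,T\}^2)$. In either case, Proposition~\ref{pro:pert} and \eqref{eq:poolbias} give
\[
\dB(\wh m,m)\lesssim T_1+T_2+\omega^{-s},\qquad\dL(\wh M,M)\lesssim T_1+T_2+\omega^{-\gamma}.
\]
This proves the upper bounds.

For (ii), the empirical law of the $\xi_i$ satisfies (H-2) with $\delta/2$ on an event whose probability tends to one uniformly. On that event, apply Proposition~\ref{pro:pert} to this law. The same argument gives $\dL(\wh M,M_n)\lesssim T_2+\omega^{-\gamma}$. The hypothesis implies $N^{8s}\ge n^2$ eventually, so $\|T_2\|_2=o(n^{-1/2})$ by \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bounds and (iii)]
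Both losses are metrics on unordered pairs. By Le Cam's two-point bound \cite[Theorem~2.2]{Ts}, it is enough to find two laws in $\mathcal P$ whose data distributions are within $1/4$ in total variation and whose modes are far enough apart.

Write $m_\iota^\pm=(b_\iota^\pm,g_\iota^\pm)$, $\iota=0,1$, for the modes of the two laws, and $\ell_\iota^\pm$ for the functions \eqref{eq:green}. Label them so as to attain $\mathcal D=\dL(M_0,M_1)$. By Proposition~\ref{pro:stab},
\begin{equation}\label{eq:low}
\|\ell_1^\pm-\ell_0^\pm\|_\infty\lesssim\mathcal D .
\end{equation}
For either labelling, the average over $\pm$ of $m_1^\pm-m_0^\pm$ is $\mu_1-\mu_0$. In particular $\dB(m_0,m_1)\ge\|\mu_1-\mu_0\|_\BB$.

Let $\zeta$ be a combination of $j$ orthonormal polynomials with independent symmetric random signs and distinct positive weights, so small that $\|\zeta\|_{C^s}\le R/4$. Define $2\delta^*$ as the $j$-th gap of its covariance.

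\smallskip\noindent\underline{The term $n^{-1/2}$.}
Let $\xi=(\pm c,\zeta)$, with $c$ small and the sign independent of $\zeta$. Let the plus sign have probability $\frac12+\iota/(8\sqrt n)$ under law $\iota$, and give the measures mean one. Both laws are in $\mathcal P$. Their $\chi^2$ divergence is $1/(16n)$, so the total variation condition holds. The means of $b$ differ by $c/(4\sqrt n)$. Since $\ell_\iota^\pm(0)=\exp(b_\iota^\pm)$, \eqref{eq:low} shows that both distances are $\gtrsim n^{-1/2}$.

\smallskip\noindent\underline{Two laws with a hidden oscillation.}
Let $\varpi=\arccos(-1)$. For a small constant $c$, and a large constant $A$ chosen after $c$, now set
\[
r=2\lceil\min\{N,\ln n\}\rceil,\qquad\omega=A\sqrt{Nr}\asymp\Lambda,\qquad a=c\,\omega^{-s}.
\]
Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Put $\chi_\omega(x)=\chi(x)\cos(\varpi\omega\logit x)$. Let $B+r/2$ be binomial with parameters $(r,1/2)$, independent of $\zeta$, and let $t=1+B/\omega$. As $r\le2N$, one has $r/\omega\le\sqrt2/A$ and $|t-1|\le1/A$.

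Under law $0$, let $S$ be an independent symmetric sign. Under law $1$, let $S=(-1)^B$. Let $\frac12\delta_0+\frac12\lambda$ be the mean-one measure with embedding $(0,\zeta+aS\chi_\omega)$, and set $\Gamma=(1-\frac t2)\delta_0+\frac t2\lambda$. By Proposition~\ref{pro:shift},
\[
\xi=\xi^\circ+aS\,(0,W),\qquad W(x)=\chi(\tau_t(x))\cos(\varpi\omega\logit x+\varpi\omega\ln t).
\]
Here $\xi^\circ$ depends only on $(\zeta,t)$, and it tends to $(0,\zeta)$ with all derivatives as $t\to1$. Direct differentiation and two integrations by parts give, with constants free of $c$ and $A$,
\begin{equation}\label{eq:W}
\|W\|_{C^s}\lesssim\omega^s,\qquad\|W\|_{C^2}\lesssim\omega^2,\qquad|\langle W,v\rangle|\lesssim\omega^{-2}\|v\|_{C^2}.
\end{equation}
Also $\|\xi-(0,\zeta)\|_\BB\lesssim c+1/A$. By \eqref{eq:W} and Weyl's inequality, both laws are in $\mathcal P$ for small $c$ and large $A$.

\smallskip\noindent\underline{The data distributions are close.}
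Let $Q_t$ be the law of $N$ independent Bernoulli variables with parameter $t/2$. Given $(\zeta,S)$, a sample from $\Gamma$ is obtained from $Q_t$ by replacing each $1$ with a draw from $\lambda$. This operation does not depend on $t$. The probabilities of $S=\pm1$ given $B$ differ between the two laws by $\pm(-1)^B/2$. Hence the $L^1$ distance between the two laws of one sample is at most
\[
\big\|\E[(-1)^BQ_t]\big\|_{L^1}\le(2\omega)^{-r}\sup_{|t-1|\le1/2}\|\partial_t^rQ_t\|_{L^1},
\]
because the expectation is $\pm2^{-r}$ times an $r$-th difference with step $1/\omega$.

The right side vanishes if $r>N$, as $Q_t$ is a polynomial of degree $N$ in $t$. If $r\le N$, then $r\ge2\ln n$. In that case $\partial_t^rQ_t/Q_t$ is $r!$ times the $r$-th elementary symmetric polynomial of $N$ independent centred scores, each of variance $1/(t(2-t))\le4/3$. By orthogonality,
\[
\|\partial_t^rQ_t\|_{L^1}\le r!\binom Nr^{1/2}(4/3)^{r/2}\le(4Nr/3)^{r/2}.
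\]
The distance is then at most $A^{-r}\le n^{-2}$. For $n$ samples, the total variation is at most $1/(2n)\le1/4$.

\smallskip\noindent\underline{Separation in $\BB$.}
One has $\mu_1-\mu_0=(0,\Delta)$ with $\Delta=a\E[(-1)^BW]$. Since $|\omega\ln t-B|\le B^2/\omega$ and $\E B^2=r/4$,
\begin{equation}\label{eq:Delta}
|\Delta(x)-a\cos(\varpi\omega\logit x)|\le2a/A,\qquad x\in[1/3,2/3].
\end{equation}
For large $A$, it follows that $\dB(m_0,m_1)\ge\|\Delta\|_\infty\ge a/2\gtrsim\Lambda^{-s}$. The choice $r=2N$, which does not depend on $n$, also proves (iii).

\smallskip\noindent\underline{Separation in $\Lor$ for $s\ge2$.}
The modes are bounded in $\R\times C^s$, so $F=\ell_1^\pm-\ell_0^\pm$ is bounded in $C^{s+2}$. For at least one sign, $\|F''\|_\infty\gtrsim\|g_1^\pm-g_0^\pm\|_\infty\ge a/2$. The interpolation inequality
\[
\|F''\|_\infty\lesssim\|F\|_\infty^{s/(s+2)}\|F\|_{C^{s+2}}^{2/(s+2)}
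\]
and \eqref{eq:low} give $\mathcal D\gtrsim a^{(s+2)/s}\gtrsim\Lambda^{-s-2}$.

\smallskip\noindent\underline{Separation in $\Lor$ for $s<2$.}
First, $g_0^\pm$ is bounded in $C^2$. Indeed, identify $W$ with $(0,W)$. Under law $0$, $\mu_0=\E\xi^\circ$ and
\[
\alpha_j\nu_j=\mathrm{Cov}(\xi^\circ)\nu_j+a^2\,\E[\langle W,\nu_j\rangle W].
\]
Both $\mu_0$ and the first term on the right are bounded in $\R\times C^2$. Let $\varrho$ be the maximum of $|\langle W,\nu_j\rangle|$ over the values of $B$. By \eqref{eq:W}, $\alpha_j\varrho\le C\omega^{-2}+a^2\varrho$. As $\alpha_j\ge\delta^*$ and $c$ is small, $\varrho\lesssim\omega^{-2}$. By \eqref{eq:W} again, the second term is bounded in $C^2$ too.

Fix a smooth $\phi\ge0$, not identically zero, with compact support in $(1/3,2/3)$. Two integrations by parts and \eqref{eq:low} give
\[
\int\phi\,\big(e^{g_1^\pm-g_0^\pm}-1\big)=-\int\big(\phi e^{-g_0^\pm}\big)''(\ell_1^\pm-\ell_0^\pm)\lesssim\mathcal D .
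\]
Average over the two signs. By convexity of the exponential and $|\Delta|\le1$,
\[
\mathcal D\gtrsim\int\phi\,(e^\Delta-1)\ge\int\phi\Delta+\frac13\int\phi\Delta^2 .
\]
By \eqref{eq:Delta}, $\int\phi\Delta^2\ge\frac14a^2\int\phi$ for large $A$. By \eqref{eq:W}, $|\int\phi\Delta|\le Ca\omega^{-2}\le Cc^{-1}A^{s-2}a^2$, which is negligible in comparison for large $A$. Hence $\mathcal D\gtrsim a^2\gtrsim\Lambda^{-2s}$, and the proof is complete.
\end{proof}

\end{document}
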